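\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}

\begin{document}
\title{Polynomial complexity of universal polar codes for the entire Slepian-Wolf region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Abbe proved that a polar code designed for a given memoryless source with side information comes within $\e$ of the conditional entropy with complexity polynomial in $1/\e$. We extend this theorem to $m$ separate encoders which know neither the source nor each other's rates. One explicit family of linear encoders, made of polar transforms and Reed-Solomon codes, comes within $\e$ per user of every point of the Slepian-Wolf region of every memoryless source with $m$ binary components. For powers of two $N\ge a(m/\e)^{18}$, with $a$ an absolute constant, the error probability at block length $N$ is at most $m2^{-N^{0.49}}$. The decoder knows the source. Counting each evaluation of a single-letter conditional probability or entropy as one operation, it needs polynomial preprocessing and then $O(N\log N)$ operations per user. If the encoders have random seeds known to the decoder, the required block length does not depend on $m$. We give applications to (1) non-binary alphabets, (2) key agreement among many terminals, (3) sources unknown to the decoder, and (4) multiple access with uniform inputs.
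\end{abstract}

\section{Introduction}
Ar{\i}kan introduced polar codes for channels in \cite{ari1} and for sources with side information in \cite{ari2}. Their block length was shown to be polynomial in the reciprocal of the gap to capacity in \cite{gx,hau}. Liu and Abbe \cite[Theorem~1]{la} obtained the source version: for each $P_{XY}$ with $X$ binary, there is a code of rate $H(X|Y)+\e$ and length $N={\rm poly}(1/\e)$, with complexity $O(N\log N)$ and error probability $2^{-N^{0.49}}$. Decoding $m$ users one after another, they reached the corner points of the Slepian-Wolf region \cite{sw} at a cost linear in $m$. They left joint decoding as a direction for further work.

Much of the later work lowers the degree of the polynomial. The scaling exponent of Ar{\i}kan's transform was bounded by $4.714$ in \cite{mhu} and by $4.63$ in \cite{wlvg}, and large kernels bring it arbitrarily close to the optimal value $2$ \cite{gry,wd}. Rate points other than corners can be reached by monotone chain rules \cite{ari3}, or by source splitting, which preserves the near-optimal exponents \cite{wang}. All these codes are designed for one distribution and one rate point. Ordinary polar codes are in fact not universal under successive cancellation \cite{hku}.

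When complexity is ignored, no such design is necessary. Csisz\'ar \cite{csiszar} showed that the same linear encoders serve every source whose region contains their rates in its interior, but his decoder is an exhaustive search. The universal scheme of \cite{bz} also has efficient encoders only. Efficient universal codes are known for one user \cite{hu,saswang}. For several users, polar codes can be aligned for a finite list of receivers given in advance \cite{wangsas}, and there is numerical evidence that spatially coupled codes are nearly universal \cite{ypn}.

In this note we prove that the theorem of Liu and Abbe holds for any number of users, on the whole rate region, with encoders that do not depend on the memoryless source (Theorem~\ref{main}). In particular: (i) the encoders are explicit and need no source-dependent construction; (ii) they output packets, and any packets will do, provided that the received rates exceed a point of the region by $\e$ per user; (iii) the block length is polynomial in $m/\e$, or in $1/\e$ alone with random seeds; (iv) the error probability can be $m2^{-N^\beta}$ for any fixed $\beta<1$, the degree of the polynomial depending on $\beta$. After preprocessing, the decoding cost is $O(N\log N)$ per user, given access to the single-letter conditional probabilities. To our knowledge, no universal Slepian-Wolf code with complexity polynomial in $1/\e$ was known even for two users.

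Two ideas are borrowed. Staggering polar blocks and protecting the columns by a Reed-Solomon code is due to Hassani and Urbanke \cite{hu}, and for $m=1$ our code is a source coding variant of theirs. Splitting rates through time offsets between users appears in \cite{rimoldi,swsc}, where the transmitters are set up for known channels. The new step is to give the users fixed delay patterns which let the \emph{decoder} alone select any rate point, by choosing one lag per user (Proposition~\ref{lags}). Our polynomial has a larger degree than the best ones for a known source \cite{wang}, and we claim no improvement in that respect.

\section{Universal Source Polar Code Construction}
Let $P$ be a distribution of $(X_1,\dots,X_m,Y)$, where $X_j\in\F_2$ and $Y$ takes values in a finite set $\mathcal Y$. From $N$ independent samples, user $j$ sees $X_j^N$ and the decoder sees $Y^N$. Write $X_A=(X_j)_{j\in A}$. The Slepian-Wolf region $\mathcal R(P)$ consists of the vectors $R$ with
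\begin{align}\label{region}
\sum_{j\in A}R_j\ge H(X_A|X_{A^c},Y),\qquad A\subseteq[m].
\end{align}
Replacing each $R_j$ by $\min\{R_j,1\}$ preserves \eqref{region}, so we take $R\in[0,1]^m$.

An \emph{operation} is an arithmetic step on real numbers, or on integers or field elements of $O(\log N)$ bits, or on user indices. For the decoder, one evaluation of $P(x_j|x_B,y)$ or of $H(X_j|X_B,Y)$ also counts as an operation. Some such convention underlies any bound linear in $m$, since a general $P$ has $2^m|\mathcal Y|$ entries. From a full table, an evaluation takes $O(2^m|\mathcal Y|)$ steps.

\subsection{Polarization}
For binary $X$ let $Z(X|Y)=2\sum_y\sqrt{P_{XY}(0,y)P_{XY}(1,y)}$. For $n$ a power of two, let $(U_0,\dots,U_{n-1})$ be the polar transform of $X^n$, listed in decoding order, and put
\[
Z_i(X|Y):=Z(U_i|U_0,\dots,U_{i-1},Y^n).
\]
Successive cancellation computes the posteriors of all the $U_i$ in $O(n\log n)$ operations. The expected value of the smaller posterior probability of $U_i$ is at most $Z_i$ \cite{ari1,ari2}.

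\begin{lemma}[\cite{mhu}]\label{pol}
There is an absolute constant $c_0$ such that, for all $P_{XY}$ and $n$,
\[
|\{i:Z_i(X|Y)>1/n\}|\le n\big(H(X|Y)+c_0n^{-1/4.75}\big).
\]
\end{lemma}
For symmetric channels, with one minus the capacity in place of $H(X|Y)$, this is the bound proved for Theorems 1 and 2 of \cite{mhu}, where the exponent is $4.714$. To pass to sources, take the channel from an independent uniform bit $W$ to $(W+X,Y)$. It is symmetric and has capacity $1-H(X|Y)$. Its synthetic channels have Bhattacharyya coefficients $Z_i(X|Y)$, because $W+X$ is independent of $(X,Y)$.

\subsection{Staggered Encoding}\label{enc}
Fix $0<\beta<1$, and let $N$ be a power of two. Set
\begin{align}\label{mu}
\mu:=\max\Big\{14,\frac{9}{1-\beta}\Big\},\qquad T:=N^{1/\mu}.
\end{align}
We assume throughout that $N$ exceeds a constant depending only on $\beta$. Let $w$ be the least prime in $[T,2T]$, let $n$ be the power of two in $[T^{4.75},2T^{4.75})$, and let $L=w^2$. Define
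\[
M:=nw\Big\lceil\frac{N}{gn^2w^3}\Big\rceil,
\]
where $g$ is the least positive integer for which $q:=2^g>3M$. Then $g=O(\log N)$, and $q\le12M$ by minimality. Since $gn^2w^3\le32gT^{12.5}\le N/T$,
\begin{align}\label{Nplus}
N\le N^+:=gMLn\le(1+1/T)N.
\end{align}

Arrange $N^+$ positions in $M$ \emph{rows}. A row has $L$ \emph{cells}, and a cell has $g$ \emph{blocks} of $n$ positions. The samples fill $N/n$ whole blocks, in the same way for all users. The remaining blocks are \emph{absent} and hold known zeros. Nothing below depends on how many blocks are absent. Label the rows by $\rho=(d,k)$, with $0\le d<n$ and $0\le k<M/n$.

User $j$ has a \emph{delay} $v_j(\rho)\in\{0,\dots,w-1\}$ for each row. We consider two choices.
\begin{itemize}
\item \emph{Deterministic:} $v_j(d,k)=jk\bmod w$. Here we require $m\le w$.
\item \emph{Seeded:} the $v_j(\rho)$ are independent and uniform. User $j$ draws its own delays, and they are known to the decoder.
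\end{itemize}

User $j$ applies the polar transform to each of its blocks. The $i$th output bits of the $g$ blocks in cell $l$ of row $\rho$ form a symbol $U_j(\rho,ln+i)\in\F_q$, for $0\le l<L$. We set $U_j(\rho,\cdot)=0$ outside $[0,Ln)$, and call these symbols absent too. For $0\le\tau<(L+w)n$, \emph{column} $\tau$ of user $j$ is
\begin{align}\label{col}
\big(U_j(\rho,\ \tau-nv_j(\rho)-d)\big)_{\rho=(d,k)}\in\F_q^M.
\end{align}
Regard it as the values of a polynomial of degree less than $M$ at $M$ fixed nonzero points of $\F_q$. The values at $2M$ further nonzero points are its \emph{parity symbols}. The $e$th \emph{packet} consists of the $e$th parity symbol of every column.

The packets are $\F_2$-linear functions of $X_j^N$. By \eqref{Nplus}, their common length $p=g(L+w)n$ satisfies
\begin{align}\label{packet}
N/M\le p\le(1+3/T)N/M.
\end{align}
They are computed by the case $t=0$ of the next lemma, which collects standard algorithms.

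\begin{lemma}\label{rs}
Let $t\le M/T$. Given the values of a polynomial of degree less than $M$ at $M+2t$ or more nonzero points, at most $t$ of them wrong, all its values can be found in $O(q\log q\log\log q)$ operations.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app}.
\end{proof}

\subsection{Rate Splitting at the Decoder}
Let $V=(V_1,\dots,V_m)$ be the delay vector of a uniformly chosen row. In the deterministic case $V_j=j\kappa\bmod w$ with $\kappa$ uniform modulo $w$, since $w$ divides $M/n$. In the seeded case the $V_j$ are independent and uniform. Put $\delta=m/w$ in the first case and $\delta=1/w$ in the second.

For a vector of \emph{lags} $s\in\mathbb Z^m$, define
\begin{align*}
B_j(s,v)&:=\{j':v_{j'}+s_{j'}<v_j+s_j\},\\
r_j(s)&:=\sum_v\Pr[V=v]\,H(X_j|X_{B_j(s,v)},Y).
\end{align*}
In a row with delays $v$, the users in $B_j(s,v)$ will be decoded before user $j$. Thus $r_j(s)$ is the rate that user $j$ will need. Let $e_j$ denote the $j$th unit vector.

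\begin{lemma}\label{prop}
For all $s\in\mathbb Z^m$:
\begin{enumerate}
\item $r_j(s)$ is nondecreasing in $s_{j'}$ for each $j'\ne j$.
\item $r_j(s)-r_j(s+e_j)\le\delta$.
\item If $s_j\ge s_{j'}+w$ for all $j\in A$ and $j'\notin A$, then
\[
\sum_{j\in A}r_j(s+e_j)\le H(X_A|X_{A^c},Y).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Raising $s_{j'}$ can only shrink $B_j(s,v)$, which gives 1). For the other claims, note that
\begin{align}\label{ties}
B_j(s+e_j,v)=\{j'\ne j:v_{j'}+s_{j'}\le v_j+s_j\}.
\end{align}

In the deterministic case, this set differs from $B_j(s,v)$ only if $(j'-j)\kappa\equiv s_j-s_{j'}\pmod w$ for some $j'\ne j$. As $w$ is prime and $0<|j'-j|<w$, each $j'$ accounts for one value of $\kappa$. The entropies lie in $[0,1]$, so 2) follows.

In the seeded case, fix the delays of the other users. The entropy is then $\phi(V_j+s_j)$ for some $\phi:\mathbb Z\to[0,1]$. The average of $\phi(V_j+s_j)-\phi(V_j+s_j+1)$ over $V_j$ telescopes to $(\phi(s_j)-\phi(s_j+w))/w\le1/w$. This proves 2).

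For 3), fix $v$ and order $A$ by increasing $v_j+s_j$, breaking ties arbitrarily. For $j\in A$, the set \eqref{ties} contains $A^c$ and all predecessors of $j$ in $A$. Apply the chain rule and average over $v$.
\end{proof}

We find the lags by repeatedly postponing a user whose rate is insufficient, in the manner of an ascending auction \cite{kc}.

\begin{proposition}\label{lags}
For every $R\in\mathcal R(P)$ there are integers $0\le s_j<mw$ such that
\[
r_j(s)\le R_j+4\delta\qquad\text{for all }j.
\]
They can be found from $O(m^3w)$ estimates of values $r_j(\cdot)$, each accurate to within $\delta$.
\end{proposition}
\begin{proof}
Start from $s=0$. As long as the estimate of some $r_j(s)$ exceeds $R_j+3\delta$, increase that $s_j$ by one. If the procedure stops, the required inequalities hold.

At every stage, each $j$ with $s_j>0$ satisfies
\[
r_j(s-e_j)>R_j+2\delta.
\]
Indeed, this holds just after $s_j$ is increased, and by Lemma~\ref{prop}.1 it survives increases of the other lags. Using Lemma~\ref{prop}.2 twice, we get $r_j(s+e_j)>R_j$ whenever $s_j>0$.

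Suppose that a nonempty set $A$ of users with positive lags met the hypothesis of Lemma~\ref{prop}.3. Then $\sum_{j\in A}R_j<H(X_A|X_{A^c},Y)$, contrary to \eqref{region}. Taking $A=[m]$ shows that some lag is zero. Taking for $A$ the users above a gap shows that consecutive values in the sorted list of lags differ by less than $w$. Hence all lags stay below $mw$, and the procedure stops within $m^2w$ steps.
\end{proof}

In the deterministic case $r_j(s)$ is an average of $w$ entropies and is computed exactly. In the seeded case we estimate it from $O(w^2(N+\log(mw)))$ fresh samples of $V$. By Hoeffding's inequality, all estimates are then accurate except with probability $2^{-N}$. The resulting lags are independent of the seeds and of the data.

\subsection{Efficient Decoding}
Fix lags as in Proposition~\ref{lags}, and write $B_j(\rho)=B_j(s,v(\rho))$. The decoder treats column $\tau$ of user $j$ at time $\tau+ns_j$. By \eqref{col}, cell $l$ of row $\rho=(d,k)$ is treated for user $j$ at the times
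\[
n\big(l+v_j(\rho)+s_j\big)+d+i,\qquad0\le i<n.
\]
Every user in $B_j(\rho)$ has finished this cell before user $j$ starts it. The decoder can therefore run successive cancellation on its $g$ blocks with side information $(X_{B_j(\rho)},Y)$.

To treat a column, the decoder computes in each row the posteriors of the $g$ current bits. Let $\theta=n^{-1/2}$. If one of these bits has both posterior probabilities above $\theta$, the symbol is \emph{erased}. Otherwise each bit is set to its more likely value. Absent bits are known and cause no erasure or error. The decoder then applies Lemma~\ref{rs}, with
\[
t:=\lfloor M/T\rfloor,
\]
to the unerased symbols and the available parity symbols. The corrected column is fed back to the successive cancellation decoders.

For the analysis, we define erasures and errors by computing all posteriors from the true earlier bits and the true side information. These agree with the decoder's own up to its first failure.

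\begin{proposition}\label{column}
Fix a user $j$ and a column $\tau$. Except with probability $2^{-t}+e^{-2M/T^2}$, the column has at most $t$ wrong unerased symbols and at most
\[
M\big(r_j(s)+(c_0+2)/T\big)
\]
erasures.
\end{proposition}
\begin{proof}
Row $\rho=(d,k)$ enters the column at the polar index $i=(\tau-d)\bmod n$, whatever its delay. Call the row \emph{bad} if $Z_i(X_j|X_{B_j(\rho)},Y)>1/n$.

In the deterministic case, $B_j(d,k)$ does not depend on $d$, and $i$ runs through all indices as $d$ varies. By Lemma~\ref{pol} and $n\ge T^{4.75}$, there are at most $M(r_j(s)+c_0/T)$ bad rows. In the seeded case, all rows have the same delay distribution and each index occurs in $M/n$ rows, so the same bound holds in expectation. The rows are bad independently. By Hoeffding's inequality, the bound is exceeded by more than $M/T$ with probability at most $e^{-2M/T^2}$.

Now fix the delays. Call a row \emph{exceptional} if it is erased without being bad, or if it is unerased and wrong. By Markov's inequality, the first event has probability at most $g/(n\theta)=g\theta$. The second also has probability at most $g\theta$, since a bit whose smaller posterior is at most $\theta$ is guessed wrongly with conditional probability at most $\theta$.

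Different rows use disjoint samples, so they are exceptional independently. The expected number of exceptional rows is at most $2g\theta M\le t/6$. By the Chernoff bound, there are more than $t$ of them with probability at most $2^{-t}$. Every erased row is bad or exceptional, and every wrong unerased row is exceptional.
\end{proof}

We now have all the parts of the main result.

\begin{theorem}\label{main}
Let $0<\beta<1$ and let $\mu$ be as in \eqref{mu}. There is a constant $a$, depending only on $\beta$, such that the following holds for all $m\ge1$, all $0<\e<\frac12$ and all powers of two
\[
N\ge a(m/\e)^\mu.
\]
The deterministic encoder of user $j$ is linear, depends only on $(\beta,N,j)$, and produces packets of at most $\e N$ bits each in $O(N\log N)$ operations in total.

For every $P$ on $\F_2^m\times\mathcal Y$ and every $R\in\mathcal R(P)\cap[0,1]^m$, a decoder knowing $P$ and $R$ recovers $X_1^N,\dots,X_m^N$ from $Y^N$ and any packets totalling at least $(R_j+\e)N$ bits from each user $j$. Its error probability is at most $m2^{-N^\beta}$. It uses $O(mN\log N)$ operations, after ${\rm poly}(m,N)$ operations of preprocessing that do not involve the data.

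For the seeded encoders the same holds whenever $N\ge a(1/\e)^\mu$, with the error probability averaged over the seeds and the preprocessing. Each seed has at most $\e N$ bits.
\end{theorem}
\begin{proof}
For large $a$, the assumption on $N$ gives $m\le w$ in the deterministic case, and in both cases
\begin{align}\label{gap}
\e\ge4\delta+(c_0+9)/T.
\end{align}
By \eqref{packet}, the number of packets received from user $j$ is at least
\[
\frac{(R_j+\e)M}{1+3/T}\ge M\Big(R_j+\e-\frac5T\Big)\ge M\Big(r_j(s)+\frac{c_0+4}{T}\Big).
\]
If a column satisfies the conclusion of Proposition~\ref{column}, it thus has at least $2t$ more parity symbols than erasures, and Lemma~\ref{rs} recovers it. If all columns do, decoding is correct by induction on time.

Each user has at most $N$ columns. The error probability is therefore at most
\[
mN\big(2^{-t}+e^{-2M/T^2}\big)+2^{-N}.
\]
By \eqref{Nplus}, $M/T^2\ge N^{1-8.75/\mu}/(8g)$, and $1-8.75/\mu>\beta$. Hence the bound is below $m2^{-N^\beta}$ for large $N$.

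For each user, the polar transforms and successive cancellation take $O(N\log n)$ operations, including one conditional probability per sample. The columns take $O(Ln\cdot Mg\log\log q)=O(N\log\log N)$ operations. The preprocessing finds the lags and the sets $B_j(\rho)$. Finally, both $p$ and the seed length $M\lceil\log_2w\rceil$ are at most $N/T\le\e N$.
\end{proof}

\begin{remark}
A user that sends just enough packets has rate below $R_j+2\e$. For $\beta=0.49$ we have $\mu<18$. The case $m=1$ then gives the rate, complexity and error guarantees of \cite[Theorem~1]{la}, with one encoder for all sources.
\end{remark}

\section{Extension to Non-binary Alphabets}
Let $X_j\in\F_2^b$. The encoder does not know how the entropy is divided among the $b$ bits of a letter, so it cannot give them separate rates as in \cite{la}. We let them share one Reed-Solomon code. The decoder's conditional probabilities are now those of one bit of $X_j$, given its earlier bits and $(X_B,Y)$.

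\begin{corollary}\label{nonbin}
Theorem~\ref{main} holds for $X_j\in\F_2^b$ and $R\in\mathcal R(P)\cap[0,b]^m$ when $N\ge a(b^2m/\e)^\mu$, or $N\ge a(b^2/\e)^\mu$ for seeded encoders. The encoding and decoding costs are multiplied by $b$.
\end{corollary}
\begin{proof}
Split each row $\rho=(d,k)$ into $b$ layers, one for each bit $h=0,\dots,b-1$ of the letters. In \eqref{col}, shift layer $h$ by $n(bv_j(\rho)+h)+d$. There are now $(L+bw)n$ columns, each with $bM$ symbols and $2bM$ parity symbols. Take the least $g$ with $2^g>3bM$, and $t=\lfloor bM/T\rfloor$. The packet length is at most $(1+3b/T)N/M$.

Treat column $\tau$ of user $j$ at time $\tau+nbs_j$. When layer $h$ of a cell is started, its earlier layers are known, as are all layers of the users in $B_j(\rho)$. By the chain rule, the entropies of the $b$ layers add up to $H(X_j|X_{B_j(\rho)},Y)$.

Entropies now lie in $[0,b]$, so Lemma~\ref{prop} and Proposition~\ref{lags} hold with $b\delta$ in place of $\delta$. In Proposition~\ref{column}, apply Hoeffding's inequality to the number of bad layers in a row, with total deviation $bM/T$. The layers of a row meet a given column in distinct cells, so the exceptional events are still independent. We get at most $M(r_j(s)+(c_0+2)b/T)$ erasures and $t$ errors, with the same probability bound. Condition \eqref{gap} becomes
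\[
\e\ge4b\delta+(c_0+4)b/T+5b^2/T,
\]
which holds for large $a$.
\end{proof}

\section{Application to Key Agreement}
Suppose that $m\ge2$ terminals observe $X_1^N,\dots,X_m^N$, with $X_j\in\F_2^b$. They seek a common key that is secret from an eavesdropper who sees only their public messages. Csisz\'ar and Narayan \cite{cn} showed that the key capacity is
\[
C_{\rm K}=H(X_1,\dots,X_m)-\min\sum_jR_j,
\]
where the minimum is over $R$ with $\sum_{j\in A}R_j\ge H(X_A|X_{A^c})$ for all $A\subsetneq[m]$. Polynomial complexity was obtained in \cite{la} for two terminals, one with a uniform marginal. Polar schemes for some multiterminal models are given in \cite{cba}. In general, all terminals must decode the same messages from different side information, which a universal code allows.

\begin{corollary}
For every such memoryless source, and $\beta,\e,N$ as in the deterministic case of Corollary~\ref{nonbin} with $4m\e<C_{\rm K}$, the terminals can generate a key of $\lfloor N(C_{\rm K}-4m\e)\rfloor$ bits with one round of public messages and a public random hash function. They disagree with probability at most $m^22^{-N^\beta}$. The key and the public data are jointly within total variation distance $2^{-N^\beta}$ of a uniform key independent of those data. After preprocessing, each terminal uses $O(mbN\log N)$ operations.
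\end{corollary}
\begin{proof}
Take a minimizing $R\in[0,b]^m$. Terminal $j$ broadcasts between $(R_j+\e)N$ and $(R_j+2\e)N$ bits of packets. For each $j'$, the vector $R$ satisfies \eqref{region} with $Y=X_{j'}$, because $A\setminus\{j'\}$ is a proper subset of $[m]$. By Corollary~\ref{nonbin}, every terminal recovers all the observations. The key is their image under a random Toeplitz matrix, computed by FFT.

The variable $\imath=-\log_2P(X_1,\dots,X_m)$ is nonnegative, and $\Pr[\imath>mb+x]\le2^{-x}$. Hence $\E\,\imath^2\le(4mb)^2$. By the lower tail bound for sums of nonnegative variables, the sum of $N$ copies falls more than $Nm\e$ below its mean with probability at most $\exp(-N\e^2/(32b^2))$. The leftover hash lemma \cite{hill} bounds the variation distance by this quantity plus $2^{-Nm\e/2}$. As $\e/b\ge1/T$, the total is below $2^{-N^\beta}$.
\end{proof}

\section{Unknown sources and multiple access}
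In this section we use the deterministic encoders. We first remove the decoder's knowledge of $P$, which gives a polynomial-complexity form of the universal achievability result in \cite{csiszar}.

\begin{corollary}
In Theorem~\ref{main}, let the decoder also see $\lceil\e N\rceil$ further samples, which the users send uncompressed. Then it need not know $P$. The bound on the error probability increases by $2^{Q-N^{1/10}}$, where $Q=2^m|\mathcal Y|$.
\end{corollary}
\begin{proof}
Let $\hat P$ be the empirical distribution of the extra samples, and let $\eta=1/(20gnT)$. By Hoeffding's inequality and a union bound over events, the variation distance between $P$ and $\hat P$ exceeds $\eta$ with probability at most $2^Qe^{-2\e N\eta^2}$. Here $2\e N\eta^2\ge NT^{-12.5}/(800g^2)\ge N^{1/10}$.

Suppose the distance is at most $\eta$. The conditional entropy of a bit then changes by at most the binary entropy of $\eta$ \cite{as}, which is below $1/T$. By the chain rule, $(R_j+1/T)_j\in\mathcal R(\hat P)$. Run the decoder for $\hat P$ and these rates, setting undefined posteriors to $\frac12$.

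Define bad and exceptional rows using $\hat P$. Whether a row is exceptional in a given column depends on at most $gn$ samples. Its probability under $P$ is therefore at most $2g\theta+gn\eta\le t/(6M)$. The proof of Theorem~\ref{main} now applies, with $1/T$ added to the right side of \eqref{gap}.
\end{proof}

Next consider a memoryless multiple access channel with inputs $C_1,\dots,C_m$ and finite output $Y$. All mutual informations are computed for independent uniform inputs. A \emph{dither} is a uniform string shared by one user and the receiver.

\begin{corollary}
Let the inputs be binary, let $\gamma\in[0,1]^m$, and let $\beta,\e,N$ be as in Theorem~\ref{main}. There are dithered linear codes of length $N^+$ and rates at least $\gamma_j-2\e$, not depending on the channel, which have the error probability and complexity of Theorem~\ref{main} on every channel that is known to the receiver and satisfies
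\[
\sum_{j\in A}\gamma_j\le I(C_A;Y|C_{A^c}),\qquad A\subseteq[m].
\]
\end{corollary}
\begin{proof}
The rates $R_j=1-\gamma_j$ satisfy \eqref{region} for the source $(C_1,\dots,C_m,Y)$. Use all $N^+$ positions, and let $k_j$ be the least number of packets totalling at least $(R_j+\e)N$ bits. The code of user $j$ consists of the words whose first $k_j$ packets vanish. It has the stated rate. To encode, choose all but $k_j$ of the present symbols of each column freely and complete the column by Lemma~\ref{rs}. A column with at most $k_j$ present symbols is zero. After the dithers are added, the inputs are independent and uniform, and the receiver knows their first $k_j$ packets. Theorem~\ref{main} applies.
\end{proof}

The users may also have correlated data to send.

\begin{corollary}\label{joint}
Let user $j$ have source letters $S_j\in\F_2^{b'}$ and channel inputs $C_j\in\F_2^c$. Let $\beta,\e,N$ be as in Corollary~\ref{nonbin} with $b=b'+c$. There are dithered encoders, depending on neither the source nor the channel, which send at least $(1-\e)N^+$ source letters in $N^+$ channel uses. They have the error probability and complexity of Corollary~\ref{nonbin} for every memoryless source and channel that are known to the receiver and satisfy
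\[
H(S_A|S_{A^c})+|A|\e\le I(C_A;Y|C_{A^c}),\qquad A\subseteq[m].
\]
\end{corollary}
\begin{proof}
Use the code of Corollary~\ref{nonbin} with $X_j=(S_j,C_j)$. The channel layers fill all cells. The source layers fill the cells $bw\le l<L-bw$ and are absent elsewhere, so a fraction $2b/w\le\e$ of the positions carry no source letter. All source symbols then lie in the columns $bwn\le\tau<Ln$, and each of these has all its $cM$ channel symbols present.

In each of these columns, set the first $cM$ parity symbols to dither values. Together with the $b'M$ symbols of the source layers, they determine the channel symbols by interpolation. In the other columns, take the channel symbols directly from the dither. Inverting the polar transforms gives the channel inputs.

For fixed source data, the map from dithers to inputs is a bijection. The inputs are thus uniform and independent of the sources, and absent source blocks do not affect the posteriors in the channel layers. Moreover
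\begin{align*}
&H(X_A|X_{A^c},Y)\\
&\quad=H(S_A|S_{A^c})+c|A|-I(C_A;Y|C_{A^c})\le(c-\e)|A|.
\end{align*}
The receiver knows each column either entirely or through $cM$ parity symbols, and $cMp\ge cN$. Corollary~\ref{nonbin} applies with $R_j=c-\e$.
\end{proof}

\begin{remark}
On a fixed acyclic network with unit-capacity links, a generic linear network code over a large field $\F_{2^f}$ gives each sink a channel in which $I(C_A;Y|C_{A^c})$ is $f$ times the minimum cut from $A$ to that sink \cite{ho}. Group the source letters $f$ at a time. Corollary~\ref{joint} then serves all sinks at once whenever these cuts strictly exceed $H(S_A|S_{A^c})$. This attains the multicast region of \cite{ho} for correlated sources with polynomial complexity, although separate source and network coding is suboptimal in general \cite{rjce}.
\end{remark}

\section{Conclusion and Future Work}
For memoryless sources, polynomial complexity in the gap is compatible with encoders that know nothing about the source, for any number of users and at every point of the Slepian-Wolf region. The reason is that one delay pattern does two jobs. Its residue modulo $n$ spreads the bad indices evenly over the columns, and its quotient lets the decoder divide the entropy among the users.

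We have not optimized $\mu$, and it would be useful to know the best exponent for efficient universal codes with several users. We also do not know whether deterministic encoders can have block length polylogarithmic in $m$.

\appendices
\section{Proof of Lemma \ref{rs}}\label{app}
Multiplication and division of polynomials of degree $O(q)$, and Fourier transforms of length $q-1$ over $\F_q$, take $O(q\log q\log\log q)$ operations \cite{gg}.

Let $F$ be the unknown polynomial. Keep exactly $M+2t$ of the given points. Let $E$ be the set of the other nonzero points, and put $\Gamma(x)=\prod_{z\in E}(x-z)$. For $x\notin E$, the discrete logarithm of $\Gamma(x)$ is $\sum_{z\in E}\log(x+z)$. As observed by Didier \cite{didier}, this is a convolution on the additive group of $\F_q$, so Walsh-Hadamard transforms give all values of $\Gamma$ in $O(q\log q)$ operations.

The product $F\Gamma$ has degree less than $q-1-2t$, and we know its values at all nonzero points, up to $t$ errors. One Fourier transform gives the $2t$ syndromes. The fast Euclidean algorithm gives the error locator in $O(t\log^3q)=O(q)$ operations, and another transform gives its roots.

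Add these roots to $E$ and recompute $\Gamma$. Now $F\Gamma$ has degree less than $q-1$, and all its values at nonzero points are known exactly. Interpolate $F\Gamma$ and $\Gamma$, divide, and evaluate $F$.

\end{document}
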